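# Topology Discovery of Random Regular Graphs from Noisy Delays: Statistical Threshold and Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random regular network of fixed degree has $n$ nodes, of which $k=n^\alpha$ participate and the rest are hidden. Each pair of participants measures its hop distance once, with independent Gaussian noise of variance $\sigma^2=n^\gamma$. We study two scenarios: (1) nothing else is observed, and (2) distances up to a fraction $\beta\in[1/2,1)$ of the typical distance are also known exactly. In scenario 1, the threshold for exact recovery is $k=\sigma n^{1/2+o(1)}$. In scenario 2, the threshold exponent is $\min\{(1+\gamma)/2,\,1-\beta/2\}$, and we give a polynomial-time algorithm above the exponent $\min\{1/2+\gamma,\,1-\beta/2\}$. Between $1/2$ and this second exponent, polynomials of degree $n^{\Omega(1)}$ cannot tell which participants are unusually close, beyond the range measured exactly. For $0<\gamma<1-\beta$ there is therefore a polynomially wide range of $k$ in which the data determine the whole network but low-degree methods fail.

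## 1 Introduction

Network tomography infers the interior of a network from measurements between a few cooperating nodes. Anandkumar, Hassidim and Kelner [1] showed that, for sparse Erdős–Rényi graphs, a sublinear number of participants can be enough. With homogeneous links and large average degree, they obtain sublinear edit distance from about $n^{5/6}$ participants. When second shortest paths are also measured, they obtain consistency from about $n^{11/12}$. They prove that roughly $\sqrt n$ participants are necessary.

That work sets three goals together: few participants, little measurement, and efficient computation. Its algorithms first average enough samples to make each distance they use accurate, and then solve a combinatorial problem. This leaves open whether the three goals conflict. If no single long-range measurement is reliable, can additional participants make up for the noise, and can they do so efficiently?

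We study these questions for random regular graphs with unit-length links. Roughly $k^2/n$ routes cross each hidden node, so the data about that node exceed the noise when $k^2/n\gg\sigma^2$. However, the routes centred at the node form an unknown submatrix with only about $k/\sqrt n$ rows. Deciding whether one row belongs to it calls for $k/\sqrt n\gg\sigma^2$. Our theorems make both comparisons precise.

### 1.1 Summary of Contributions

For scenario 2, put
$$\alpha_{\rm stat}=\min\Big\{\frac{1+\gamma}2,\,1-\frac\beta2\Big\},\qquad \alpha_{\rm comp}=\min\Big\{\frac12+\gamma,\,1-\frac\beta2\Big\}.$$

| Range | Result in scenario 2 |
|---|---|
| $\alpha<\alpha_{\rm stat}$ | Every estimator has linear edit distance (Theorem 4). |
| $\alpha_{\rm stat}<\alpha<\alpha_{\rm comp}$ | Exact recovery is possible (Theorem 2), but low-degree polynomials fail (Theorem 5). |
| $\alpha>\alpha_{\rm comp}$ | Exact recovery is possible in polynomial time (Theorem 3). |

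Above $1-\beta/2$, the exact short distances suffice by themselves. Below it, the two thresholds are $\sigma\sqrt n$ and $\sigma^2\sqrt n$.

In scenario 1, the statistical exponent is $(1+\gamma)/2$, and low-degree polynomials fail for $1/2\le\alpha<\min\{1/2+\gamma,3/4\}$. We do not give a polynomial-time algorithm for that scenario.

Two tools drive the results. The first is a stability theorem: if two typical networks disagree on a fraction $x$ of the participant distances, they differ in at most $xn^{1+O(\varepsilon)}$ edges. The second is an invariance principle: in the hard range, forcing a few hidden edges to be present barely changes the second moment of any low-degree polynomial.

### 1.2 Related Work

*Tomography.* The closest work is [1]. From it we take the participation model, the edit-distance criterion and the counting idea behind Theorem 4. Reconstruction of trees from additive measurements is treated in [2, 3]. General networks are reconstructed from path correlation data in [4].

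*Distance queries.* Random graphs can be learned with few distance queries [5, 6]. In that model the answers are exact and every node can be queried.

*Noisy metrics.* Huang, Jiradilok and Mossel [7] denoise distances between sampled points of continuous spaces. Averaging over clusters of nearby points, which our algorithm uses, is familiar from that line of work. Here we must also recover unsampled nodes, which make up almost all of the space.

*Low-degree methods.* We use the estimation framework of Schramm and Wein [8], which builds on [9]. The two signal-to-noise comparisons above resemble those for one planted submatrix [8]. Our signal contains $n$ overlapping submatrices and depends nonlinearly on a random matching. We replace the cumulant expansion of [8] by a switching argument.

## 2 System Model

**Notation.** We write $d(u,v)$ for hop distance and $B(v,R)$ for the ball of radius $R$. The constants $c,C>0$ depend only on fixed parameters. An event holds a.a.s. if its probability tends to one.

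### 2.1 Random Graphs

Fix $b\ge2$. Let $G$ be a uniformly random simple $(b+1)$-regular graph on $[n]$, with $(b+1)n$ even. Set
$$L=\log_b n,\qquad \Lambda=\lceil L+\sqrt L\rceil,\qquad h(u,v)=\min\{d(u,v),\Lambda\}.$$
The diameter is a.a.s. below $\Lambda$ [10], so a.a.s. $h=d$. We always have $|B(v,R)|\le3b^R$.

### 2.2 Participation Model

The participants are $V=\{1,\dots,k\}$, where $k=\lfloor n^\alpha\rfloor$ and $0<\alpha<1$. Write $\pi=k/n$. By symmetry, we may regard $V$ as a uniform subset chosen independently of $G$.

### 2.3 Delay Model

Fix $\gamma\ge0$ and let $\sigma^2=n^\gamma$. All parameters are known to the estimator.

**Scenario 1 (Noisy Delays).** For each pair of distinct participants we observe
$$Y_{az}=h(a,z)+\sigma Z_{az},$$
where the $Z_{az}$ are independent standard Gaussians. We view $Y$ and $Z$ as symmetric matrices with zero diagonal.

**Scenario 2 (Noisy Delays and Exact Short Distances).** Fix $\beta\in[1/2,1)$. We additionally receive the list of participant pairs with $d(a,z)\le\beta L$, together with their distances.

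## 3 Reconstruction Guarantees

**Definition 1 (Edit Distance).** For graphs on $[n]$, let $\Delta(G,G')$ be the least size of the symmetric difference of their edge sets, over all relabellings of the hidden nodes. An estimator $\widehat G$ achieves *exact recovery* if $\Delta(\widehat G,G)=0$ a.a.s.

Exact recovery reveals every distance. Our computational lower bound concerns the much smaller task of estimating
$$X_\lambda=\mathbb I[d(1,2)\le\lambda L],\qquad \lambda<1.$$

**Definition 2 (Low-Degree Correlation).** Let
$$\mathrm{Corr}_D(\lambda)=\sup_g\frac{\mathbb E[gX_\lambda]}{\sqrt{\mathbb E[g^2]\,\mathbb E[X_\lambda^2]}},$$
where $g$ ranges over nonzero polynomials in $Y$ of degree at most $D$. In scenario 2, the coefficients may be arbitrary functions of the exact short distances.

The least mean squared error of such a polynomial is $(1-\mathrm{Corr}_D^2)\,\mathbb E[X_\lambda^2]$. Vanishing correlation therefore means no asymptotic improvement over always answering zero.

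## 4 Preliminaries

Fix $0<\varepsilon<1/20$ and an integer $r$ such that
$$L/5\le r\le(1/2-\varepsilon)L,\qquad m:=\pi b^r\ge n^\varepsilon .$$
Put
$$\ell=\lfloor(1-\varepsilon)L\rfloor,\qquad J=\lfloor\varepsilon L/30\rfloor,\qquad \tau=\lceil\sqrt L\rceil,\qquad \eta=b^{-J/2}.$$
Then $\eta$ is polynomially small. The quantity $b^\tau$ is $n^{o(1)}$ but exceeds every fixed power of $L$.

Let $S_i(v)=V\cap B(v,r+i)$ and $S^+(v)=S_{50\tau}(v)$. We call $S(v)=S_0(v)$ the *signature* of $v$. Signatures will serve as names for hidden nodes.

**Lemma 1 (Geometry of Signatures).** There are constants $c,C$ such that a.a.s. the following hold for all nodes $v,w$.

* **(P1)** For every set $U$ of at most $L^4+1$ nodes, the simple paths of length at most $\ell$ with both ends in $U$ cover at most $C|U|L$ nodes. Also,
$$|B(v,i)\cap B(w,j)|\le CL\,b^{(i+j-d(v,w))/2}\qquad\text{if } i+j\le\ell. \tag{1}$$
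* **(P2)** $|S_i(v)|\le Cmb^i$ for $0\le i\le50\tau$. If $d(v,w)\ge6\tau$, then $|S(v)\cap S_{4\tau}(w)|\le CLmb^{-\tau}$.
* **(P3)** If $0\le i\le25\tau$ and $d(v,w)>r+i+3\tau$, then at most $Cmb^{-\tau}$ members of $S(v)$ lie within distance $2r+i$ of $w$.
* **(P4)** At most $Cm^2b^{-\tau}$ pairs in $S_{4\tau}(v)$ are at distance $2r$ and have a geodesic midpoint outside $B(v,22\tau)$.
* **(P5)** Apart from $\eta m^2$ pairs, the distances within $S^+(v)$ are at least $2r-4J$ and agree with a matrix of rank at most $Cb^J$ whose entries lie in $[0,L]$.
* **(P6)** $S^+(v)$ splits into two *sides* such that all but $\eta m^2$ pairs on opposite sides satisfy $d(y,z)=d(y,v)+d(v,z)$. For $i=1,2$, side $i$ contains a set $P_i(v)$ of at least $cm$ participants at distance exactly $r$ from $v$.
* **(P7)** If $v\ne w$ and $R\in\{r,2r\}$, then $B(v,R)\setminus B(w,R)$ contains at least $c\pi b^R$ participants. If $d(v,w)\ge2$, then at least $cm^2$ pairs in $S(v)\times S(w)$ are at distance at least $2r+2$.

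A $(b+1)$-regular graph on $[n]$ with these properties is called *admissible*. The lemma is proved in Appendix A.

## 5 Proposed Algorithms

### 5.1 Scenario 1

The estimator $\mathsf{LS}$ returns an admissible graph $G'$ minimizing $\sum_{a<z}(Y_{az}-h_{G'}(a,z))^2$. It uses exhaustive search.

### 5.2 Scenario 2

The exact short distances give the signatures of the participants. The following procedure turns an approximate signature into approximate signatures of the neighbouring nodes.

**Procedure $\mathsf{Neighbours}(A)$.**

1. *Enlarge.* For $i\in\{1,22\tau\}$, let
$$A_i=\Big\{y\in V:\ |A|^{-1}\sum_{a\in A}Y_{ay}\le2r+i+1\Big\}.$$
Write $A^+=A_{22\tau}$.
2. *Denoise.* Take a best Frobenius approximation of rank at most $Cb^J$ to the restriction of $Y$ to $A^+\times A^+$. Round its entries to integers to obtain $\hat h$.
3. *Propose.* For each $(a,z)\in A_1^2$ with $\hat h(a,z)=2r$, let
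$$N(a,z)=\{y\in A^+:\ \hat h(a,y)\le2r,\ \hat h(z,y)\le2r\}.$$
Keep $(a,z)$ if at most $m^2/L^5$ pairs in $N(a,z)$ have $\hat h>2r$.
4. *Vote.* Accept the set of a kept pair if at least $m^2/L$ kept pairs have sets that differ from it in at most $m/L^4$ elements.
5. *Test adjacency.* Return each accepted set $N$ that differs from $A$ in more than $m/L$ elements and for which at most $m^2/L$ pairs in $(A\cap A^+)\times N$ have $\hat h>2r+1$.

**Algorithm $\mathsf{Grow}$.** Run breadth-first search from $S(1)$, using $\mathsf{Neighbours}$ to list adjacent nodes. Treat two sets as the same node if they differ in at most $m/L$ elements. Abort if more than $n$ nodes appear. Finally, give label $a\in V$ to the node whose set matches $S(a)$.

## 6 Analysis of the Algorithms

### 6.1 Analysis of $\mathsf{LS}$

**Theorem 1 (Stability).** Let $G,G'$ be admissible, and let $E$ be the set of participant pairs on which $h_G\ne h_{G'}$. For all large $n$,
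$$\Delta(G,G')\le n^\varepsilon|E|/m^2 .$$

**Theorem 2 (Exact Recovery).** Suppose $\alpha>(1+\gamma)/2$. For sufficiently small $\varepsilon$ and $r=\lfloor(1/2-\varepsilon)L\rfloor$, the estimator $\mathsf{LS}$ achieves exact recovery in scenario 1, and hence also in scenario 2.

**Proof Ideas.** A signature whose internal distances are mostly preserved must nearly equal a signature of the other graph. Each wrong edge therefore costs almost $k^2/n$ wrong distances, which pays for a union bound over competing graphs. See Appendix B.

### 6.2 Analysis of $\mathsf{Grow}$

**Theorem 3 (Efficient Recovery).** In scenario 2, exact recovery is possible in polynomial time whenever $\alpha>\alpha_{\rm comp}$.

**Proof Ideas.** Near a signature, the distance matrix has approximately low rank. It can be denoised once $m$ exceeds $\sigma^2$ by a small power of $n$. The output of $\mathsf{Neighbours}$ is more accurate than its input needs to be, so errors do not accumulate. See Appendix C.

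## 7 Converse Results & Discussion

### 7.1 Arbitrary Estimators

**Theorem 4 (Statistical Lower Bound).** Suppose $\alpha<(1+\gamma)/2$ in scenario 1, or $\alpha<\alpha_{\rm stat}$ in scenario 2. Then every estimator has $\Delta(\widehat G,G)>n/4$ a.a.s.

### 7.2 Low-Degree Estimators

**Theorem 5 (Low-Degree Lower Bound).** Suppose $1/2\le\alpha<\alpha_{\rm comp}$. There is $\delta>0$ such that, in scenario 2, for every fixed $\lambda\in(\beta,1)$,
$$\mathrm{Corr}_{\lfloor n^\delta\rfloor}(\lambda)\to0 .$$

**Remarks.**

(i) Taking $\beta=1/2$ gives the same conclusion in scenario 1, for $1/2\le\alpha<\min\{1/2+\gamma,3/4\}$ and $\lambda\in(1/2,1)$.

(ii) The proof even allows the coefficients to depend on the complete topology out to distance $\beta L/2$ from every participant.

(iii) The theorem is unconditional, but it concerns a class of estimators. Failure of this class is commonly taken as evidence of computational hardness [8]. It does not rule out every polynomial-time algorithm. We also do not claim that $\mathsf{Grow}$ is itself a low-degree polynomial.

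**Proof Ideas.** Let $K$ be the largest factor by which conditioning on a few edges can inflate $\mathbb E[g^2]$. We insert those edges by switchings and apply Taylor's formula to $g$. The affected measurements depend on the graph, and hence are not independent of the derivatives of $g$. But being affected is itself certified by a few edges, so this dependence costs at most the same factor $K$. The outcome is $\sqrt K\le1+o(1)\sqrt K$. See Appendix E.

## 8 Conclusion

For random regular networks with unit links, about $\sigma\sqrt n$ participants compensate for Gaussian noise of size $\sigma$. When short distances are exact but do not suffice alone, our efficient algorithm and our low-degree barrier meet at about $\sigma^2\sqrt n$.

The efficient threshold in scenario 1 remains open, because $\mathsf{Grow}$ needs an initial signature. Extensions to heterogeneous links and to Erdős–Rényi graphs also remain open.

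## Appendix A. Properties of Random Regular Graphs

We use the pairing model, in which $(b+1)n$ half-edges are matched uniformly. The number of loops plus the number of pairs of parallel edges converges, with all factorial moments, to a Poisson variable. Conditioned on this number being zero, the graph is uniform [11]. Hence a.a.s. statements transfer to $G$.

For each $v$, fix a breadth-first tree rooted at $v$. Call $y$ *$(v,w,j)$-shielded* if $d(v,y)>j$ and every path of length at most $\ell$ from $y$ to $B(v,j)\cup\{w\}$ contains the depth-$j$ ancestor of $y$.

**Lemma 2.** In the pairing model, a.a.s.:

1. (P1) holds.
2. Every ball of radius $4J$ spans at most one cycle.
3. Uniformly in $v$ and $J\le R\le\ell$, the sphere of radius $R$ about $v$ has at least $b^{R-J}s_J(v)-o(b^R)$ nodes, where $s_J(v)$ is the size of the sphere of radius $J$.
4. For all $v,w$, $1\le j\le J$ and $2J\le R\le L$, all but $Cb^{R-j}$ nodes of $B(v,R)$ are $(v,w,j)$-shielded.

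*Proof.* An *ear* of a subgraph $H$ is a path of length between $1$ and $\ell$ whose ends lie in $H$ and whose edges and interior nodes are new. Its ends may coincide. Suppose $H$ has at most $n^{\varepsilon/5}$ nodes. Given the edges of $H$, the expected number of its ears is at most
$$C|H|^2b^\ell/n\le n^{-\varepsilon/2}. \tag{2}$$

(1) The union of the paths is built from $U$ by adding ears. Let $u=|U|$. By (2), the expected number of choices of $U$ followed by $\lceil4u/\varepsilon\rceil$ successive ears is at most $n^{-u}$. Summing over $u$ proves the first assertion.

For the bound (1), take $x\in B(v,i)\cap B(w,j)$ and geodesics from $v$ and $w$ to $x$. Let $z$ be the first node of the former that lies on the latter. Then $z$ lies on a simple $v$–$w$ path of length at most $\ell$, so there are $O(L)$ choices for $z$. Moreover $2d(z,x)\le i+j-d(v,w)$.

(2) This holds for balls of radius $\lfloor L/5\rfloor$, by the pairing-model argument of [12, Lemma 2.1].

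(3) Expose the graph breadth-first from $v$. The number of half-edges at depth $i$ that are paired to already discovered nodes is dominated by $\mathrm{Bin}(Cb^i,Cb^i/n)$. It is $O(L+b^{2i}/n)$ with probability $1-O(n^{-3})$. Each such collision removes at most $2b^{R-i}$ potential nodes at depth $R$. The sum of these losses over $J-1\le i<R$ is $o(b^R)$.

(4) Fix a large odd constant $s$. Suppose $B(v,R)\setminus B(v,j)$ contains more than $(2s+1)b^{R-j}$ unshielded nodes. A depth-$j$ node has at most $2b^{R-j}$ descendants in this ball. So at least $b^{(R-j)s}$ ordered $s$-tuples of unshielded nodes have distinct depth-$j$ ancestors.

For such a tuple, let $H$ consist of $w$, all edges meeting $B(v,j-1)$, and the $s$ tree paths from $v$. The parts of these paths below depth $j$ are disjoint tails. Add, as ears, the paths that witness the failure of shielding. Every tail that does not contain $w$ must contain an end of an ear, since its witness leaves the tail without visiting the ancestor. Thus at least $(s-1)/2$ ears are added.

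There are at most $(3b^R)^s$ ways to specify $s$ non-backtracking walks of length at most $R$ from $v$. Expose the edges meeting $B(v,j-1)$, then these walks, and apply (2). Markov's inequality bounds the failure probability, summed over $v,w$, by
$$n^2(3b^j)^s\,n^{-\varepsilon(s-1)/4}.$$
This is at most $1/n$ for large $s$. Sum over $j,R$, and note that $|B(v,j)|\le3b^{R-j}$. ∎

*Proof of Lemma 1.* Fix a simple graph satisfying Lemma 2 and then choose $V$. By Chernoff bounds, each of the polynomially many graph-determined sets $X$ used below satisfies
$$\pi|X|/2-CL\le|V\cap X|\le2\pi|X|+CL.$$
It therefore suffices to count nodes. Property (P2) follows from the volume bound and (1).

For (P3), discard the $O(b^{r-\tau})$ nodes of $B(v,r)$ that are not $(v,w,\tau)$-shielded or have depth below $r-\tau$. A path of length at most $\ell$ from a remaining node to $w$ has length at least $(r-2\tau)+(d(v,w)-\tau)>2r+i$.

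For (P4), let $a,z\in S_{4\tau}(v)$ be at distance $2r$. Then $|d(v,a)-r|\le4\tau$. If $a$ is $(v,z,9\tau)$-shielded, every midpoint is within $13\tau$ of the depth-$9\tau$ ancestor of $a$. For each of the $O(mb^{4\tau})$ choices of $z$, only $O(mb^{-5\tau})$ choices of $a$ are unshielded.

For (P5), write $y^*$ for the depth-$J$ ancestor of $y$. If $y,z\in S^+(v)$ are respectively $(v,z,J)$-shielded and $(v,y,J)$-shielded, then
$$d(y,z)=d(v,y)+d(v,z)-2J+d(y^*,z^*). \tag{3}$$
The right side defines a matrix of rank $O(b^J)$, with zero rows and columns where ancestors are undefined. Only $m^2b^{-J}n^{o(1)}$ pairs fail the shielding condition or contain a node of depth below $r-J$. This proves (P5).

For (P6), the ball $B(v,4J)$ has at most one cycle, and degrees are at least three. If $v$ is not on the cycle, it has two acyclic branches. If it is, both $v$ and a neighbour on the cycle have an acyclic branch. In either case, deleting $v$ splits the ball into two mutually nonadjacent parts, each with at least $b^{J-2}$ nodes at depth $J$.

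Assign $y$ to the side containing $y^*$, or arbitrarily if $y^*$ is undefined. By Lemma 2(3), each side has $\Omega(b^R)$ nodes at every depth $R\in[J,\ell]$. For $x,x'$ in opposite parts with $d(v,x)+d(v,x')\le4J$, every geodesic stays inside the ball and so passes through $v$. Together with (3), this gives (P6).

For (P7), choose the side opposite to $w$ if $d(v,w)\le3J$, and either side otherwise. Every $(v,w,J)$-shielded node $y$ of depth $R$ on that side satisfies
$$d(w,y)\ge R+\min\{d(v,w),J\}.$$
This proves the first assertion. If $2\le d(v,w)<6\tau$, it also gives $\Omega(m)$ members of $S(v)\cap S^+(w)$ at distance at least $r+2$ from $w$. The second assertion then follows from (P6) at $w$. If $d(v,w)\ge6\tau$, then by (P2) almost every $y\in S(v)$ has $d(w,y)>r+4\tau$, and (P3) at $w$ applies to each such $y$. ∎

**Convention.** A set of participants is *negligible* if its size is at most $mn^{-c'}$, for a uniform constant $c'>0$. For sets of pairs the bound is $m^2n^{-c'}$. We write $A\sqsubset B$ if $A\setminus B$ is negligible, and $A\approx B$ if this holds in both directions. By Markov's inequality, a negligible set of pairs meets all but negligibly many rows in a negligible set.

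## Appendix B. Proofs of Theorems 1 and 2

Primes refer to $G'$. The definitions in Step 1 apply symmetrically to both graphs.

**Step 1: discarding few nodes.** Call $v\in G$ *clean* if at most $\eta m^2$ pairs of $E$ lie in $S^+(v)$ and have $G$-distance at least $2r-4J$. By (1), a pair at such a distance lies in at most $CLb^{50\tau+2J}$ sets $S^+(v)$. So at most $b^{3J}|E|/m^2$ nodes are unclean. If $v$ is clean, (P5) shows that $d=d'$ on all but negligibly many pairs in $S^+(v)$.

*Link* $v\in G$ to $x\in G'$ if $|S(v)\cap S'(x)|\ge m/L^5$. Suppose $q$ nodes linked to $x$ are pairwise at distance at least $6\tau$. Then (P2) gives
$$Cm\ge qm/L^5-q^2CLmb^{-\tau},$$
which is impossible for $q=\lceil L^6\rceil$. Hence each node has $O(L^6b^{6\tau})=n^{o(1)}$ links.

Call a node *safe* if all nodes within two links of it, including itself, are clean. The set $T$ of unsafe nodes of $G$ satisfies
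$$|T|\le n^{o(1)}b^{3J}|E|/m^2. \tag{4}$$

**Step 2: matching signatures.** We claim that if $v$ and all nodes linked to it are clean, then $S'(v')\sqsubset S(v)$ for some $v'\in G'$.

First we find a node linked to $v$. Sample $s=\lceil L^4\rceil$ independent uniform members of $S(v)$. With probability $1-o(1)$ they are distinct and pairwise within $2r$ in $G'$. By (P1), their $G'$-geodesics cover at most $CsL$ nodes. Some node is thus a middle node for $\Omega(s/L)$ pairs, so its signature contains at least $L$ sampled participants. If $v$ had no link, this would have probability at most $n(s/(cL^5))^L=o(1)$. So $v$ is linked to some $x$.

All but negligibly many $y\in S(v)$ are within $G'$-distance $2r$ of almost all of $S(v)\cap S'(x)$. By (P3) in $G'$,
$$S(v)\sqsubset S'_{3\tau}(x).$$
Consequently every $y\in S'_{22\tau}(x)$ is within $G'$-distance $2r+25\tau$ of almost all of $S(v)$. Since $x$ is clean, the same holds in $G$ for all but negligibly many such $y$. By (P3) in $G$,
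$$S'_{22\tau}(x)\sqsubset S^+(v). \tag{5}$$

Now use (P6), the cleanliness of $v$, and (P4) at $x$. All but $o(m^2)$ pairs $(a,z)\in P_1(v)\times P_2(v)$ have the following properties:

* $d'(a,z)=2r$, with a $G'$-midpoint $v'$ within $22\tau$ of $x$.
* $\max\{d'(a,y),d'(z,y)\}=d(v,y)+r$ for all but negligibly many $y\in S^+(v)$.

Fix such a pair. For $y\in S'(v')$ the maximum is at most $2r$. With (5), this proves the claim.

If $v$ is safe, then $v'$ is linked to $v$ and the claim also applies to $v'$. We obtain $S(v'')\sqsubset S'(v')\sqsubset S(v)$ for some $v''\in G$. Property (P7) forces $v''=v$. Thus $\phi(v)=v'$ satisfies $S(v)\approx S'(\phi(v))$, and $\phi$ is injective by (P7).

**Step 3: edges.** Let $v,w$ be safe and adjacent. All distances in $S(v)\times S(w)$ are at most $2r+1$. By cleanliness, the same holds in $G'$ for all but negligibly many pairs in $S'(\phi(v))\times S'(\phi(w))$. So $\phi(v)$ and $\phi(w)$ are adjacent, by (P7).

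Extend $\phi$ to a bijection of $[n]$. The graphs have equally many edges, so $\phi(G)$ and $G'$ differ in $O(|T|)$ edges.

**Step 4: participant labels.** Call $u$ *obstructed* if more than $b^r/L$ nodes of $B(u,r)$ have a geodesic from $u$ that meets $T$. Each node lies on $O(Lb^r)$ paths of length at most $r$. Hence $O(L^2|T|)$ nodes are obstructed.

Suppose $a\in V$ and $u=\phi^{-1}(a)\ne a$ is unobstructed. By (P7), at least $cmb^r$ participants $y$ satisfy $d(u,y)\le2r<d(a,y)$. Each belongs to $S(v)$ for some $v\in B(u,r)$.

If a geodesic from $u$ to $v$ avoids $T$, then $d'(a,\phi(v))\le r$. In that case $d'(a,y)\le2r$ for all but negligibly many $y\in S(v)$. The exceptions, summed over all $v\in B(u,r)$, number $o(mb^r)$. So $a$ belongs to $\Omega(mb^r)$ pairs of $E$, and $b^r\ge m$.

It follows that $O(L^2|T|+|E|/m^2)$ participants are not fixed by $\phi$. Each can be corrected by a transposition that changes $O(1)$ edges. Theorem 1 now follows from (4) and $b^{3J}\le n^{\varepsilon/10}$. ∎

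*Proof of Theorem 2.* Take $\varepsilon<\min\{1/20,(2\alpha-1-\gamma)/5\}$. Then $m\ge n^\varepsilon$ and $m^2n^{-\varepsilon}/\sigma^2\ge n^\varepsilon$ for large $n$. Fix an admissible $G$.

An admissible $G'$ at edit distance $t\ge1$ has $|E|\ge tm^2n^{-\varepsilon}$. It fits $Y$ at least as well as $G$ with probability at most
$$\exp(-|E|/(8\sigma^2))\le\exp(-tn^\varepsilon/8).$$
Up to relabelling hidden nodes, there are at most $n^{2t}$ such graphs. The sum over $t\ge1$ tends to zero. ∎

## Appendix C. Proof of Theorem 3

If $\alpha>1/2+\gamma$, take $r=\lfloor(1/2-\varepsilon)L\rfloor$. Otherwise $\alpha>1-\beta/2$. In that case take $r=\lfloor(\beta/2-\varepsilon)L\rfloor$, replace both $Y$ and $h$ by the known matrix $\min\{d,\lfloor\beta L\rfloor\}$, and set $\sigma=0$.

In both cases, a small $\varepsilon$ ensures $m\ge n^\varepsilon\max\{1,\sigma^2\}$. Distances up to $2r+100\tau$ are not truncated, and the signatures of participants are known.

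The Gaussian operator norm bound and a union bound over subsets give, a.a.s.,
$$\|Z_{A\times B}\|\le C\sqrt{(|A|+|B|)L}\qquad\text{for all }A,B\subseteq V. \tag{6}$$
Assume (6) and admissibility. The rest of the proof is deterministic.

**Claim.** Suppose $|A\triangle S(v)|\le m/L^3$. Then every set returned by $\mathsf{Neighbours}(A)$ is within $2m/L^4$ of the signature of a neighbour of $v$, and every neighbour is represented.

*Enlarging.* Let $B$ be the set of $y$ for which the noise in the average exceeds $1/2$ in absolute value. By (6),
$$|B|/4\le C\sigma^2L(|A|+|B|)/|A|.$$
Hence $|B|=O(\sigma^2L)$, which is negligible.

The noiseless averages over $A$ and over $S(v)$ differ by $o(1)$. The latter is at most $2r+i$ for $y\in S_i(v)$. By (P3), it is at least $2r+i+3-o(1)$ if $d(v,y)>r+i+2+3\tau$. Therefore
$$S_1(v)\sqsubset A_1\sqsubset S_{4\tau}(v),\qquad S_{22\tau}(v)\sqsubset A^+\sqsubset S_{26\tau}(v). \tag{7}$$

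*Denoising.* By (P5) and (7), on $A^+\times A^+$ we have $Y=H+F+\sigma Z$. Here $H$ has rank at most $q=Cb^J$ and $\|F\|_F^2\le m^2n^{-\Omega(1)}$. The best rank-$q$ approximation $\widehat H$ satisfies $\|\widehat H-H\|_F^2\le2\langle\widehat H-H,F+\sigma Z\rangle$. Thus
$$\|\widehat H-H\|_F\le2\|F\|_F+2\sqrt{2q}\,\sigma\|Z_{A^+\times A^+}\|\le mn^{-\Omega(1)}.$$
So $\hat h=d$ on all but negligibly many pairs in $A^+$.

*Accepted sets are close to signatures.* Among the pairs considered in step 3, call $(a,z)$ *typical* if $d(a,z)=2r$, both rows have negligibly many errors, and a midpoint $w$ lies within $22\tau$ of $v$. By (7) and (P4), only $o(m^2/L)$ pairs are atypical.

For a typical pair, $S(w)\sqsubset N(a,z)\sqsubset S^+(w)$. By (P6), members of $N(a,z)\setminus S(w)$ are farther than $2r$ from the set $P_i(w)$ on the opposite side, apart from negligibly many pairs. If the pair is kept, it follows that $|N(a,z)\triangle S(w)|=O(m/L^5)$.

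Every accepted set receives a vote from a typical kept pair. It is therefore within $2m/L^4$ of some signature.

*Every neighbour is found.* Let $w$ be adjacent to $v$. By (P6) and (7), all but negligibly many pairs in $P_1(w)\times P_2(w)$ are considered in step 3 and have $N(a,z)\approx S(w)$. These $\Omega(m^2)$ pairs are kept and vote for one another.

Finally, by (P7) and the triangle inequality, step 5 selects exactly the accepted sets whose nodes are adjacent to $v$. This proves the claim.

Distinct signatures differ in at least $cm$ elements, and $G$ is a.a.s. connected [10]. By induction, $\mathsf{Grow}$ identifies every node, edge and participant correctly. It makes at most $n$ calls to a polynomial-time procedure. ∎

## Appendix D. Proof of Theorem 4

Comparing the conditional law of $Y$ with pure noise gives
$$I(G;Y)\le k^2\Lambda^2/\sigma^2=o(n).$$
In scenario 2, the extra data are determined by the $O(kn^{\beta/2})$ edges within distance $\lceil\beta L/2\rceil$ of $V$. Their entropy is $O(kn^{\beta/2}\log n)=o(n)$.

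There are at least $n^{(3/2-o(1))n}$ labelled $(b+1)$-regular graphs [11]. The number within edit distance $n/4$ of any fixed graph is at most
$$n!\sum_{i\le n/4}\binom{n^2}{i}=n^{(5/4+o(1))n}.$$
By Fano's inequality, the success probability is at most $o(n)/\Omega(n\log n)$. ∎

## Appendix E. Proof of Theorem 5

We work in the pairing model and condition on simplicity at the end. Put
$$\rho=\lceil\beta L/2\rceil,\qquad \Gamma=\Lambda+2,\qquad \zeta=(\alpha-\beta/2)/2>0.$$
Choose $\delta>0$ with $10\delta<\min\{1/2+\gamma-\alpha,\zeta\}$. Let $D=\lfloor n^\delta\rfloor$ and $p=D\Gamma$. Since $\alpha<1-\beta/2$, we have $\pi b^\rho=n^{-\Omega(1)}$.

### E.1 Revealing the Neighbourhoods of Participants

Let $\mathcal B$ consist of all edges with an endpoint at distance less than $\rho$ from $V$. It has $o(n)$ edges and determines the extra data of scenario 2. Given $\mathcal B$, the remaining $N=\Theta(n)$ *free* half-edges form a uniform matching $M$.

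Call a node *open* if it has a free half-edge. In every completion, open nodes are at distance at least $\rho$ from $V$. Write $d_{\mathcal B}$ for distance along revealed edges, and $d_M$ for distance in the completed graph.

**Lemma 3.** A.a.s. $\mathcal B$ is *good*, in the following sense.

1. For every open $u$ and $\rho\le t\le\Gamma-\rho$,
$$|\{a\in V:d_{\mathcal B}(u,a)\le t\}|\le L^5\big(1+\pi b^{(t+\rho)/2}\big).$$
2. Given $\mathcal B$, the event $\mathcal E$ that every ball of radius $\Gamma-\rho$ contains at most $6\pi b^{\Gamma-\rho}$ participants has probability at least $1-e^{-n^\zeta}$.

*Proof.* By Chernoff's bound, $\mathcal E$ fails with unconditional probability at most $n\exp(-cn^{2\zeta})$. Markov's inequality gives part 2.

For part 1, fix a graph satisfying (P1) with $\ell\ge0.9L$, and then choose $V$. Every revealed edge lies inside the region $\mathcal R=\{v:d(v,V)\le\rho\}$. We may assume $u\in\mathcal R$. Let $R_i$ be the set reached from $u$ in at most $i$ steps inside $\mathcal R$. Let $N_i$ count the participants within distance $\rho$ of $R_i$.

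We can find $R_i$ and these participants by successively inspecting the radius-$\rho$ balls around $u$ and around the neighbours of the previously reached set. This inspects $O(b^\rho|R_i|)$ nodes. The answers to such adaptive inspections are distributed as samples without replacement. Chernoff's bound for all initial segments gives, a.a.s. for all $u,i$,
$$N_i\le C(L+\pi b^\rho|R_i|). \tag{8}$$

Now let $u$ be open, $i\le\Gamma-2\rho$ and $v\in R_i$. Take a participant $a$ within distance $\rho$ of $v$. On a shortest path from $u$ to $v$ inside $\mathcal R$, let $x$ be the first node in $B(a,\rho)$, and let $j$ be its position. Since $d(u,a)\ge\rho$, we have $d(x,a)=\rho$.

Given $j$, there are at most $N_j$ choices for $a$. The node $x$ lies on a simple $u$–$a$ path of length at most $\Gamma-\rho<0.9L$, so it has $O(L)$ choices. By (1), the node $v\in B(x,i-j)\cap B(a,\rho)$ has $O(Lb^{(i-j)/2})$ choices. Hence
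$$|R_i|\le CL^2\sum_{j\le i}N_jb^{(i-j)/2}.$$

With (8), the maximum $\mu$ of $|R_i|b^{-i/2}$ over this range satisfies $\mu\le CL^3(L+\pi b^\rho\mu)$. Thus $\mu=O(L^4)$. The count in part 1 is at most $N_{t-\rho}$, and (8) finishes the proof. ∎

### E.2 Invariance Under Planting

Fix a good $\mathcal B$. All expectations in this subsection are conditional on it.

**Proposition 1.** Uniformly over good $\mathcal B$, polynomials $g$ of degree at most $D$, and partial matchings $P$ of at most $p$ pairs of free half-edges,
$$\mathbb E[g(Y)^2\mid P\subseteq M]=(1+o(1))\,\mathbb E[g(Y)^2].$$

*Proof.* Let $K$ be the supremum of $\mathbb E[g^2\mid P\subseteq M]/\mathbb E[g^2]$ over these $P$ and nonzero $g$. It is finite because there are finitely many matchings.

**Step 1: Gaussian bounds.** For a sequence $\mathbf e=(e_1,\dots,e_j)$ of participant pairs, let $\partial_{\mathbf e}$ be the corresponding derivative. Expanding in Hermite polynomials, conditionally on $M$, gives
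$$\sum_{\mathbf e}\mathbb E[(\partial_{\mathbf e}g)^2\mid M]\le(D/\sigma^2)^j\,\mathbb E[g^2\mid M]. \tag{9}$$

Two completions have mean vectors at Euclidean distance at most $k\Lambda$. By Taylor's formula and (9), their conditional $L^2$ norms of $g$ differ by a factor of at most $\sum_{j\le D}(k\Lambda\sqrt D)^j\le n^{3D}$. Therefore
$$\max_M\mathbb E[g^2\mid M]\le n^{6D}\,\mathbb E[g^2]. \tag{10}$$

**Step 2: switching.** Insert the pairs of $P$ into $M$ one at a time. To insert a missing pair, match its two half-edges to each other, and match their former partners to each other. The result $M^P$ is uniform among matchings containing $P$. Using the same noise, its observation vector is $Y+\xi$, where $|\xi_e|\le\Lambda$.

Let $U$ be the set of nodes of $P$. Every endpoint of a changed edge lies in $U$ or is adjacent to $U$ under $M$. If $\xi_{az}\ne0$, one of the two graphs has an $a$–$z$ path of length at most $\Lambda$ that uses a changed edge. Its segments before the first changed edge and after the last lie in both graphs. So $\xi$ is supported on
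$$\mathcal A=\{\{a,z\}:\ d_M(a,U)+d_M(z,U)\le\Gamma\}.$$
Both distances are at least $\rho$. Every such pair therefore lies in $S=\{a\in V:d_M(a,U)\le\Gamma-\rho\}$. On $\mathcal E$,
$$|S|\le12p\,\pi b^{\Gamma-\rho}. \tag{11}$$

**Step 3: counting routes.** Put $\nu=1/(N-2p)$. A partial matching $Q$ with $|Q|\le p$ is present with probability at most $\nu^{|Q|}$, which we call its *weight*.

A *route* is a simple path in some completion of $\mathcal B$. Its *trace* is its set of unrevealed edges. Let $\omega_t(a,U')$ be the total weight of the distinct traces of routes of length at most $t$ from $a$ to $U'$. For $t\le\Gamma$,
$$\omega_t(a,U')\le\mathbb I[d_{\mathcal B}(a,U')\le t]+CL|U'|b^t/n. \tag{12}$$

The indicator accounts for the empty trace. For the other traces, cut the route at its first unrevealed edge, which has weight $\nu$. The routes of length $i$ from a given node have total weight $O(b^i)$. Indeed, each outgoing half-edge has either one revealed partner or possible partners of total weight at most $N\nu$, and $(N\nu)^\Gamma=1+o(1)$. Summing over the lengths of the two pieces proves (12).

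**Step 4: certificates.** Let $j\le D$ and $\mathbf e=(\{a_1,z_1\},\dots,\{a_j,z_j\})$, with $a_i<z_i$. A *certificate* for $\mathbf e$ is built as follows. Start with $U'=U$. For $i=1,\dots,j$:

* Choose an integer $t_i\in[\rho,\Gamma-\rho]$.
* Choose the trace of a route of length at most $t_i$ from $a_i$ to $U'$, and add the nodes of the trace to $U'$.
* Do the same for $z_i$, with length at most $\Gamma-t_i$.

We require the traces to be disjoint and their union to be a partial matching. This union has at most $p$ edges. The set $U'$ always consists of at most $4p$ open nodes. Let $w(\mathbf e)$ be the total weight of all certificates. It does not depend on $M$.

If $\mathbf e\in\mathcal A^j$, then $M$ contains a certificate: take $t_i=d_M(a_i,U)$ and shortest paths to the current set $U'$. Such a path cannot reuse an earlier trace edge, since both ends of that edge are already in $U'$.

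The derivative $\partial_{\mathbf e}g$ also has degree at most $D$. Summing over certificates and using the definition of $K$, we obtain
$$\mathbb E\big[\mathbb I[\mathbf e\in\mathcal A^j]\,(\partial_{\mathbf e}g)^2\big]\le K\,w(\mathbf e)\,\mathbb E[(\partial_{\mathbf e}g)^2]. \tag{13}$$

**Step 5: total weight.** Suppose $\mathcal E$ holds. Since $\beta\ge1/2$, every $t\le\Gamma-\rho$ satisfies $t\le3\rho+o(L)$. Lemma 3(1), (11) and (12) give, for every set $U'$ arising above,
$$\sum_{a\in S}\omega_t(a,U')\le p^2n^{o(1)}\big(1+\pi b^{(t+\rho)/2}+\pi b^{t-\rho}\big)\le p^2n^{o(1)}f(t),$$
where $f(t)=1+\pi b^{(t+\rho)/2}$. For $\rho\le t\le\Gamma-\rho$,
$$f(t)f(\Gamma-t)\le1+2\pi b^{\Gamma/2}+\pi^2b^{\Gamma/2+\rho}\le n^{\alpha-1/2+o(1)}.$$
Sum over the choices in a certificate, from last to first. On $\mathcal E$ this yields
$$\sum_{\mathbf e\in\mathcal A^j}w(\mathbf e)\le W^j,\qquad W=D^4n^{\alpha-1/2+o(1)}. \tag{14}$$

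**Step 6: bounding $K$.** On $\mathcal E$, Cauchy–Schwarz and (14) give
$$\Big(\sum_{\mathbf e\in\mathcal A^j}|\partial_{\mathbf e}g|\Big)^2\le W^j\sum_{\mathbf e\in\mathcal A^j}\frac{(\partial_{\mathbf e}g)^2}{w(\mathbf e)}.$$
By (13) and (9), the right side has expectation at most $K(WD/\sigma^2)^j\,\mathbb E[g^2]$. Apply Taylor's formula on $\mathcal E$, and (10) on its complement. We find
$$\frac{\|g(Y+\xi)-g(Y)\|_2}{\|g(Y)\|_2}\le\sqrt K\sum_{j\ge1}\frac1{j!}\Big(\frac{\Lambda\sqrt{WD}}{\sigma}\Big)^j+2n^{3D}e^{-n^\zeta/2}. \tag{15}$$

Our choice of $\delta$ gives $\Lambda^2WD/\sigma^2\le n^{5\delta+\alpha-1/2-\gamma+o(1)}\to0$, and the last term also vanishes. Taking the supremum over $g$ and $P$ shows that $\sqrt K\le1+o(1)\sqrt K+o(1)$. So $K$ is bounded, and the right side of (15) is $o(1)$. ∎

### E.3 Completing the Proof

**Simplicity.** Let $\mathcal B$ be good and simple. Only $o(n)$ nodes have revealed half-edges. The usual factorial-moment computation for loops and parallel edges therefore has the same Poisson limit conditionally on $\mathcal B$.

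Each factorial moment is a sum of probabilities of partial matchings of bounded size. By Proposition 1, tilting the law by $g^2/\mathbb E[g^2\mid\mathcal B]$ multiplies each term by $1+o(1)$. So the tilted law has the same Poisson limit, along any sequence of choices of $\mathcal B$ and $g$. Hence, uniformly,
$$\mathbb E[g^2\,\mathbb I[\text{simple}]\mid\mathcal B]\ge c\,\mathbb E[g^2\mid\mathcal B]. \tag{16}$$

Write $X=X_\lambda$. Let $\mathcal F$ be the event that $\mathcal B$ is good and $d_{\mathcal B}(1,2)>\lambda L$. On $\mathcal F$, Proposition 1 and (12) give
$$\mathbb E[g^2X\mid\mathcal B]\le CLn^{\lambda-1}\,\mathbb E[g^2\mid\mathcal B].$$
From now on, expectations refer to the uniform simple graph. By (16),
$$\mathbb E[g^2X\,\mathbb I_{\mathcal F}]=o(1)\,\mathbb E[g^2]. \tag{17}$$

**The exceptional event.** Lemma 2(2)–(3) with $\varepsilon<1-\lambda$, together with the volume bound, gives $\mathbb E X=\Theta(n^{\lambda-1})$. We show that
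$$\mathbb E[X\,\mathbb I_{\mathcal F^c}]=o(\mathbb E X). \tag{18}$$

Except with superpolynomially small probability, the fraction of participant pairs within distance $\lambda L$ is $O(n^{\lambda-1})$. Goodness is invariant under permutations of the participants and holds a.a.s. Averaging over pairs shows that the event that $\mathcal B$ is not good contributes $o(n^{\lambda-1})$.

The event $d(1,2)\le2\rho+1$ has probability $O(n^{\beta-1})=o(n^{\lambda-1})$. Outside this event, every path from $1$ to $2$ contains a node farther than $\rho$ from both. If the path is revealed, that node is within distance $\rho$ of another participant. Given the graph and the positions of $1$ and $2$, this has probability $O(\pi b^\rho)=o(1)$. The expected number of paths of length at most $\lambda L$ between $1$ and $2$ is $O(n^{\lambda-1})$. This proves (18).

Finally, Cauchy–Schwarz with (17) and (18) gives, uniformly in $g$,
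$$|\mathbb E[gX]|\le\sqrt{\mathbb E[g^2X\mathbb I_{\mathcal F}]\,\mathbb E X}+\sqrt{\mathbb E[g^2]\,\mathbb E[X\mathbb I_{\mathcal F^c}]}=o\Big(\sqrt{\mathbb E[g^2]\,\mathbb E X}\Big).$$
Since $X^2=X$, Theorem 5 follows. ∎
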